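\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\overline{\mathbb{B}}}

\title{Exact Distribution-Free Confidence Regions for ARMA Models and Their Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Empirical likelihood regions for the coefficients of an \textsc{arma}$(p,q)$ model, adjusted or not, can undercover severely. We give a randomized adjustment that turns any statistic into a region with coverage exactly $1-\alpha$. This holds for every sample size, coefficient vector, intercept and set of unobserved starting values, provided that the innovations are exchangeable. We then prove two efficiency theorems, for two choices of the statistic. First, at stationary, invertible and identified parameters, one exact region has the local asymptotic power of maximum likelihood with known density, for all independent and identically distributed innovations with finite fourth moment and Fisher information. Second, take any region that is valid under normal innovations and invariant to scale, intercept and starting values. It can be replaced by a distribution-free region with finite-sample coverage at least $1-\alpha$. Under normal innovations this raises the probability of covering a false value by at most $CT^{-c}$, where $T$ is the sample size. The bound is uniform over all true and false values in the closure of the stationary and invertible region. It therefore covers autoregressive and moving average unit roots of any multiplicity, as well as cancelling roots.
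\end{abstract}

\section{Introduction}
\noindent The purpose of empirical likelihood (EL) in time series is to give confidence regions without a model for the innovation distribution. Monti (1997) built such regions from Whittle's estimating equations, and Nordman and Lahiri (2006) developed the theory further. Piyadi Gamage, Ning and Gupta (2016) added the pseudo-observation of Chen et al.\ (2008) to improve coverage in short series. Their simulations show both the improvement and its limits. For a normal \textsc{ma}(1) series with $\theta=0.9$, their nominal 90\% adjusted empirical likelihood (AEL) interval has coverage 0.110 with 20 observations and 0.715 with 70. This raises two questions. Can an adjustment remove the coverage error altogether, for all parameters and all innovation laws? If so, how much power must be given up?

One line of work seeks uniform asymptotic validity. Mikusheva (2007) treated autoregressions with a root near one, and Andrews et al.\ (2026) studied robustness to the initial condition. Holberg and Ditlevsen (2023) treated vector autoregressions, excluding higher orders of integration and seasonal unit roots. Andrews and Cheng (2012) handled nearly cancelling roots in the \textsc{arma}(1,1) model away from the unit circle, and Davis and Song (2011) studied moving average unit roots. Each of these situations has its own limit theory.

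A second line of work uses ranks, signs or permutations of residuals; see Hallin and Puri (1988) and Car\`e et al.\ (2024). These methods are exact when the innovations can be recovered from the data, as in a pure autoregression. With a moving average part, the residuals depend on unobserved starting values, and near the unit circle this dependence does not die out. Maximizing a $p$-value over the unknown values, as in Dufour (2006), restores validity but is conservative. Ranks are known to preserve semiparametric efficiency in regular models (Hallin and Werker, 2003), and they have been used to build optimal tests for an autoregressive unit root (Zhou et al., 2019).

In this paper we answer both questions for \textsc{arma} models of any order. Theorem 1 gives regions with exact coverage under exchangeable innovations. Theorem 2 shows that at regular parameters, under a moment and a smoothness condition, an exact region attains the parametric efficiency bound. Theorem 3 is the main result. Under normal innovations, a distribution-free region matches the power of any invariant normal-theory region, up to an error that vanishes uniformly over all pairs of true and false values in the closed parameter region. The proof compares distributions in total variation and needs none of the separate limit theories. To our knowledge, exact regions with the efficiency of Theorem 2 were not available for models with a moving average part and unknown starting values. We also know of no earlier comparison that is uniform in the sense of Theorem 3.

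The construction draws on earlier ideas. Projecting out permuted copies of a nuisance space was used in fixed-design regression by Lei and Bickel (2021), Guan (2024) and Wen et al.\ (2025). Our symmetry argument is that of the parallel Monte Carlo test of Besag and Clifford (1989). Random normal scores are due to Bell and Doksum (1965), and adaptive estimation of \textsc{arma} coefficients to Kreiss (1987).

Section 2 presents the adjustment and proves that it is exact. Section 3 treats regular parameters and Section 4 the closed parameter region. Section 5 discusses the limits of the results. The longer proofs are in the appendices.

\section{An Exact Adjustment for a General Statistic}
\noindent We observe $Z=(Z_1,\dots,Z_T)'$ from
\begin{equation}
\phi(B)Z_t=\mu+\theta(B)a_t,\qquad t=1,\dots,T, \label{model}
\end{equation}
where $B$ is the backward shift, $\phi(z)=1-\sum_{i=1}^p\phi_iz^i$ and $\theta(z)=1-\sum_{i=1}^q\theta_iz^i$. The parameter of interest is $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)'$. The intercept $\mu$ and the \emph{starting values} $Z_0,\dots,Z_{1-p},a_0,\dots,a_{1-q}$ are unknown. Put $k=p+q\ge1$, $m=\max(p,q)$ and $a=(a_1,\dots,a_T)'$.

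For a power series $f(z)=\sum_{j\ge0}f_jz^j$, let $[f]_L$ be the $L\times L$ lower triangular matrix with entries $f_{t-s}$, $s\le t$. Then $[fg]_L=[f]_L[g]_L$. We call $(f_0,\dots,f_{L-1})'$ the truncation of $f$ to length $L$. We write $\Pi_V$ and $\Pi_V^\perp$ for the orthogonal projections on a subspace $V$ and on its complement, and $\one$ for the vector of ones. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

The residual vector at $\beta$ is $r=r(\beta)=[\phi/\theta]_TZ$. By \eqref{model}, at the true parameter the vector $[\phi]_TZ-[\theta]_Ta-\mu\one$ vanishes after coordinate $m$. Hence
\begin{equation}
r(\beta)=a+v\quad\text{for some }v\in V_\beta, \label{resid}
\end{equation}
where $V_\beta\subset\R^T$ consists of the truncations of $N(z)/\{(1-z)\theta(z)\}$ with $\deg N\le m$. The space $V_\beta$ is known, contains $\one$, and has dimension at most $m+1$.

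Let $S_\beta(x,\zeta)$ be any measurable statistic, with $x\in\R^T$ and an optional auxiliary random input $\zeta$. Fix an integer $M\ge2$ and proceed as follows.
\begin{enumerate}[(i)]
\item Draw uniform permutation matrices $\pi_1,\dots,\pi_{M-1}$, a vector $\varepsilon\sim N(0,I_T)$, copies $\zeta_0,\dots,\zeta_{M-1}$ of $\zeta$, and a variable $\omega$ uniform on $(0,1)$. All are independent of each other and of the series and its innovations. Put $\pi_0=I$.
\item Let $W=\sum_{i=0}^{M-1}\pi_i^{-1}V_\beta$. Form the adjusted residuals
\begin{equation}
y=y(r,\varepsilon,W)=\frac{|\Pi_W^\perp\varepsilon|}{|\Pi_W^\perp r|}\,\Pi_W^\perp r+\Pi_W\varepsilon, \label{adj}
\end{equation}
where the first term is zero if $\Pi_W^\perp r=0$.
\item Compute $S_i=S_\beta(\pi_iy,\zeta_i)$ for $0\le i<M$, and
$$\hat p(\beta)=\frac{\#\{i:S_i>S_0\}+\omega\,\#\{i:S_i=S_0\}}{M}.$$
\end{enumerate}
The confidence region is $\mathcal C=\{\beta:\hat p(\beta)>\alpha\}$, where $0<\alpha<1$.

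\begin{theorem}
Suppose that \eqref{model} holds with some $\beta\in\R^k$ and that $a_1,\dots,a_T$ are exchangeable. The intercept and starting values are arbitrary and may depend on $a$. Then $\hat p(\beta)$ is uniform on $(0,1)$, and $P(\beta\in\mathcal C)=1-\alpha$.
\end{theorem}

\begin{proof}
Since $V_\beta\subset W$, \eqref{resid} gives $y=y(a,\varepsilon,W)$. Let $\nu_0,\dots,\nu_{M-1}$ be independent uniform permutation matrices, independent of $(a,\varepsilon)$. Then $(\nu_0a,\nu_0\varepsilon,(\nu_i\nu_0^{-1})_i)$ has the same law as $(a,\varepsilon,(\pi_i)_i)$. For this version $W=\nu_0W^*$, where $W^*=\sum_i\nu_i^{-1}V_\beta$, and
$$\pi_iy=\nu_i\,y(a,\varepsilon,W^*).$$
The space $W^*$ is a symmetric function of $\nu_0,\dots,\nu_{M-1}$. So $S_0,\dots,S_{M-1}$ are exchangeable, and the randomized rank $\hat p(\beta)$ is uniform.
\end{proof}

For example, $S_\beta(x)$ may be the profile AEL statistic of Piyadi Gamage et al.\ (2016), with the periodogram of $x$ in place of the ratio of the periodogram to the spectral density. The $1-\hat p(\beta)$ quantile of $\chi^2_k$ is then an adjusted statistic whose null law is exactly $\chi^2_k$.

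Exactness alone does not make a region informative. Step (ii) discards up to $M(m+1)$ dimensions of the data, and the permuted statistics need not behave well at false parameter values. The next two sections address this.

\section{Efficiency at Regular Parameters}
\noindent Define $c_j=c_j(\beta)\in\R^k$ by $\sum_{j\ge1}c_jz^j=\partial\ln\{\theta(z)/\phi(z)\}/\partial\beta$. Call $\beta$ \emph{regular} if $\phi$ and $\theta$ have no zeros in $|z|\le1$ and $\Gamma(\beta)=\sum_{j\ge1}c_jc_j'$ is nonsingular.

For a nonconstant $x\in\R^T$, let $\tilde x$ be $x$ standardized to sample mean zero and variance one. Let $\hat f$ be the normal kernel density estimate from $\tilde x$ with bandwidth $\eta=1/\ln T$. Let $\operatorname{cl}(\cdot)$ be the nearest point of $[-\eta^{-1/2},\eta^{-1/2}]$. Put
$$u_t=\operatorname{cl}\Big\{\frac{-\hat f'(\tilde x_t)}{\hat f(\tilde x_t)+\eta}\Big\},\qquad w_t=\operatorname{cl}(\tilde x_t),\qquad \Delta(x)=T^{-1/2}\sum_{s<t}c_{t-s}(u_t-\bar u)(w_s-\bar w).$$
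With $+$ denoting the Moore--Penrose inverse, let
\begin{equation}
S_\beta(x)=\Delta(x)'\Big(\sum_{j<T}c_jc_j'\Big)^{+}\Delta(x), \label{score}
\end{equation}
and let $S_\beta(x)=0$ for constant $x$. This statistic is defined for every $\beta$, so the region $\mathcal C$ has exact coverage everywhere.

\begin{theorem}
Let the true parameter $\beta_0$ be regular. Let $a_1,a_2,\dots$ be independent with mean zero, variance $\sigma^2$, finite fourth moment, and a common absolutely continuous density $f$ with $\mathcal I=\int f'^2/f<\infty$. Let $\mu$ be fixed, and let the starting values have a fixed law and be independent of $a_1,a_2,\dots$. Use \eqref{score} with $M\to\infty$ and $M\le T^{1/4}$. Then for every $h\in\R^k$,
$$P\big(\beta_0+T^{-1/2}h\in\mathcal C\big)\to P\big\{\chi^2_k\big(\sigma^2\mathcal I\,h'\Gamma(\beta_0)h\big)\le\chi^2_{k,1-\alpha}\big\},$$
where $\chi_k^2(\cdot)$ is noncentral chi-square with the stated noncentrality.
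\end{theorem}

The proof is in Appendix B. The stationary solution is included. The limit is that of the Wald ellipsoid of an estimator attaining the Cram\'er--Rao bound with $f$ known.

\subsection{Example}
The profile EL and AEL regions are locally equivalent to the ellipsoid of Whittle's estimator, whose noncentrality is $h'\Gamma h$. We have $\sigma^2\mathcal I\ge1$, with equality only for the normal law. For the centered $\chi_5^2$ innovations used by Piyadi Gamage et al.\ (2016), $\sigma^2=10$ and $\mathcal I=1/2$. The AEL region thus needs asymptotically five times as many observations to reach the local power of the exact region.

\section{Efficiency on the Closed Parameter Region}
\noindent Let $\cB$ be the set of $\beta$ for which $\phi$ and $\theta$ have no zeros in $|z|<1$. On this set there is no single best test. We therefore compare with a whole class of normal-theory procedures.

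An \emph{invariant normal-theory region} $\mathcal C^N\subset\cB$ excludes $\beta$ with probability $\tau_\beta\{r(\beta)\}$ given the data. Here $\tau_\beta:\R^T\to[0,1]$ is any measurable function with
$$E\tau_\beta(\varepsilon)\le\alpha\quad\text{for }\varepsilon\sim N(0,I_T),\qquad \tau_\beta(sx+v)=\tau_\beta(x)\quad(s>0,\ v\in V_\beta).$$
The second condition is invariance to scale, intercept and starting values. The class contains the inversions of restricted likelihood ratio tests with exact normal critical values. It also contains those of the most powerful invariant tests (King, 1980) and of invariant tests maximizing weighted average power.

\begin{theorem}
There are an absolute constant $c>0$ and a constant $C=C(p,q,\alpha)$ such that, for every $T$ and every invariant normal-theory region $\mathcal C^N$, there is a randomized region $\mathcal C^*$ with the following properties.
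\begin{enumerate}[(a)]
\item Under the assumptions of Theorem 1, for every true $\beta\in\cB$,
$$1-\alpha\le P(\beta\in\mathcal C^*)\le1-\alpha+CT^{-c}.$$
\item Let the true parameter be any $\beta^\circ\in\cB$ and let $a\sim N(0,\sigma^2I_T)$, $\sigma>0$. Let the intercept and starting values be arbitrary but independent of $a$. Then for every $\beta\in\cB$,
$$P(\beta\in\mathcal C^*)\le P(\beta\in\mathcal C^N)+CT^{-c}.$$
\end{enumerate}
\end{theorem}

In particular, along any two sequences of null and alternative values in $\cB$, the normal invariant power envelope is attained asymptotically by tests that have level $\alpha$ for all exchangeable innovations and every $T$.

\subsection{The construction}
For $x\in\R^T$, let $\xi(x)$ be a fresh standard normal sample of size $T$, rearranged to have the same ranks as $x$. Ties are broken at random. Call a rank $i$ \emph{extreme} if $\min(i,T+1-i)\le T^{1/4}$. Let $\mathcal O$ be the set of vectors in which some coordinate $t\le T^{1/2}$ has an extreme rank. In Section 2, take $M=\max(2,\lfloor T^{1/4}\rfloor)$ and
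\begin{equation}
S_\beta(x,\zeta)=1\big\{\xi(x)\in\mathcal O,\text{ or the test }\tau_\beta\text{ rejects at }\xi(x)\big\}, \label{wrap}
\end{equation}
where $\zeta$ supplies the randomness.

Fix $\beta\in\cB$ and write $V=V_\beta$. In part (b) we may condition on the intercept and starting values. We may also take $\sigma=1$, since all our procedures are scale invariant. Then
\begin{equation}
r(\beta)=\Lambda a+u,\qquad\Lambda=[\lambda]_T,\qquad\lambda=\frac{\phi\,\theta^\circ}{\theta\,\phi^\circ}, \label{alt}
\end{equation}
with a fixed vector $u$. Put $u_0=\Pi_V^\perp u$ and $K=T^\kappa$, where $\kappa\in(0,1/8)$ is a small absolute constant chosen in Appendix C. Call the alternative \emph{near} if
\begin{equation}
\|\Lambda-I\|_F\le K,\qquad\|\Lambda^{-1}-I\|_F\le K,\qquad|u_0|\le K^2, \label{near}
\end{equation}
and \emph{far} otherwise. The next two propositions hold for all $T\ge T_0(p,q)$. They are proved in Appendices C and D.

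\begin{proposition}
Use the statistic \eqref{wrap}. Under every near alternative and for $0\le\delta\le\alpha/2$,
$$P\{\hat p(\beta)>\alpha-\delta\}\le P(\beta\in\mathcal C^N)+C(\delta+K^{-1}).$$
\end{proposition}

\begin{proposition}
For each $\beta\in\cB$ there is a scale invariant screening test with the following properties, where $\delta_T=C_1K^{-1/2}$ and $C_1=C_1(p,q)$. If $\beta$ is true and the assumptions of Theorem 1 hold, it rejects with probability at most $\delta_T$. Under every far alternative it rejects with probability at least $1-\delta_T$.
\end{proposition}

\begin{proof}[Proof of Theorem 3]
If $T<T_0$ or $\delta_T>\alpha/2$, use the region of Theorem 1. This concerns finitely many $T$, so (b) holds with a large $C$. Otherwise, let $\mathcal C^*$ consist of those $\beta\in\cB$ that pass the screening test and satisfy $\hat p(\beta)>\alpha-\delta_T$. By Theorem 1 and Proposition 2, its coverage lies between $1-\alpha$ and $1-\alpha+\delta_T$. Proposition 1 gives (b) for near alternatives, and Proposition 2 gives it for far ones. We may take $c=\kappa/2$.
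\end{proof}

\section{Discussion}
\noindent Under exchangeable innovations, the coverage error of confidence regions for \textsc{arma} coefficients can be removed entirely. At regular parameters this is compatible with full local efficiency. On the closed parameter region, knowing that the innovations are normal gives an invariant procedure only a uniformly vanishing advantage.

The results have limits. The regions are randomized, and the adjustment is informative only if $W\ne\R^T$, which is guaranteed when $M(m+1)<T$. Exchangeability excludes \textsc{garch} errors. Theorems 2 and 3 use different statistics. Theorem 2 concerns local alternatives, and Theorem 3 compares power only under normal innovations. The exponent $c$ is small, and the screening test is a theoretical device that we have not tried to make practical. Without screening, coverage is exactly $1-\alpha$ and the power bound holds for all near alternatives. We report no simulations, and power in short series remains to be studied.

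\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}
\noindent\textit{Random permutations and rational sequences.} From here on, $C$ and $c$ are positive constants that depend at most on $p,q,\alpha,\kappa$. In Appendix B they may also depend on the fixed model and on $h$. Put $d=2k$.

\begin{lemma}
Let $V\subset\R^T$ contain $\one$ and have dimension at most $d+1$. Let $W=\sum_{i<M}\pi_i^{-1}V$ as in Section 2, and let $(v_j)$ be an orthonormal basis of $V\cap\one^\perp$. Let $\Omega$ be the event that the Gram matrix of the vectors $\pi_i^{-1}v_j$ is within $1/2$ of the identity in Frobenius norm. Then $P(\Omega^c)\le CM^2/T$, and
$$E\big(|\Pi_Wx|^2;\Omega\big)\le CM|x|^2/T\qquad\text{for every }x\perp V.$$
\end{lemma}

\begin{proof}
For $x,v\perp\one$ and uniform $\pi$, we have $E(x'\pi v)^2=|x|^2|v|^2/(T-1)$. Markov's inequality gives the first claim. On $\Omega$ we have $|\Pi_Wx|^2\le2\sum_{i\ge1}\sum_j(x'\pi_i^{-1}v_j)^2$, which gives the second.
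\end{proof}

\begin{lemma}
Let $\pi$ be a uniform permutation matrix, $T\ge4$ and $u,w\in\R^T$.
\begin{enumerate}[(a)]
\item If $u,w\perp\one$ and $A$ has zero diagonal, then $E\{(\pi u)'A\pi w\}^2\le C\|A\|_F^2|u|^2|w|^2/T^2$.
\item Let $A$ be symmetric with $A\one=0$, let $g\perp\one$, and let $z\ge1$. With probability at least $1-Ce^{-cz}$,
$$|g'\pi u|\le z|g|\,\|u\|_\infty,\qquad|(\pi u)'A\pi w|\le Cz(\|A\|_F+|\tr A|)\,\|u\|_\infty\|w\|_\infty.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand the square, and consider a term $A_{st}A_{s't'}$ with $j\in\{2,3,4\}$ distinct indices. The accompanying moment is at most $C|u|^2|w|^2T^{-j}$ in absolute value. This follows by inclusion and exclusion, since the entries of $u$ and of $w$ sum to zero. The sum of $|A_{st}A_{s't'}|$ over these terms is at most $CT^{j-2}\|A\|_F^2$.

(b) We may center $u,w$ and scale their entries into $[-1,1]$. Put $Y(\pi)=(\pi u,\pi w)$. If $F$ is convex and 1-Lipschitz, a subgradient gives
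$$F\{Y(\pi)\}-F\{Y(\nu)\}\le C\sum_t\alpha_t(\pi)1\{\text{row $t$ of $\pi$ and $\nu$ differ}\},\qquad\sum_t\alpha_t(\pi)^2\le1.$$
The convex distance inequality for permutations (Talagrand, 1995, Theorem 5.1) then gives $P(|F(Y)-EF(Y)|>x)\le2e^{-cx^2}$. This proves the linear bound. Adamczak (2015) proved that a centered vector with this concentration property satisfies
$$P(|Y'HY-EY'HY|>x)\le2\exp\{-c\min(x^2/\|H\|_F^2,\ x/\|H\|)\}$$
for every matrix $H$. It remains to note that $E(\pi u)'A\pi w=u'w\,\tr A/(T-1)$.
\end{proof}

Let $\mathcal R$ be the set of real power series $N/D$ with $\deg N\le d$ and $D(z)=\prod_{i=1}^d(1-\rho_iz)$, where all $|\rho_i|\le1$. For such $D$,
\begin{equation}
\|[D]_T\|\le2^d,\qquad\|[1/D]_T\|\le T^d. \label{crude}
\end{equation}

\begin{lemma}
Let $f\in\mathcal R$.
\begin{enumerate}[(a)]
\item Every truncation $w=(w_1,\dots,w_T)'$ of $f$ satisfies $w_t^2\le C|w|^2/t$.
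\item If $2d\le l\le L$, then $\|[f]_L\|\le C(L/l)^{d+1}\|[f]_l\|$. The same holds for $\|\cdot\|_F$.
\item If $L\ge2d(d+2)$, the $(d+2)$th largest singular value of $[f]_L$ is at least $c\|[f]_L\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$ let $D_j(z)=\prod_i(1-\rho_i^jz^j)$. It is divisible by $D$, so $N_j=D_jf$ is a polynomial of degree at most $dj$.

(a) For $t>dj$ this gives $|f_t|\le2^d\max_{1\le i\le d}|f_{t-ij}|$. Square and average over $1\le j<t/d$. For $t\le2d$ the claim is trivial.

(b) Take $j=\lfloor l/(2d)\rfloor$. Split the columns of $[N_j]_L$ into at most $CL/l$ consecutive groups of size at most $l/2$. Apart from zero rows, each group is a submatrix of $[N_j]_l=[D_j]_l[f]_l$. Hence $\|[N_j]_L\|\le C(L/l)\|[f]_l\|$ in either norm. Now use $[f]_L=[1/D_j]_L[N_j]_L$ and $\|[1/D_j]_L\|\le(1+L/j)^d$.

(c) Let $l=\lfloor L/(d+2)\rfloor$. Place the leading left and right singular vectors of $[f]_l$ in each of $d+2$ consecutive blocks of length $l$. Compressing $[f]_L$ by these two orthonormal systems gives a triangular matrix with determinant $\|[f]_l\|^{d+2}$. The singular value in question is therefore at least $\|[f]_l\|^{d+2}/\|[f]_L\|^{d+1}$, unless $[f]_L=0$. Apply (b).
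\end{proof}

\section*{Appendix B}
\setcounter{section}{2}\setcounter{equation}{0}
\noindent\textit{Proof of Theorem 2.} The procedure is unchanged when $Z$ is shifted or rescaled, so take $\mu=0$ and $\sigma=1$. Put $\beta_T=\beta_0+T^{-1/2}h$, $\Gamma=\Gamma(\beta_0)$ and $\psi=-f'/f$. We work under the law $P_T$ with parameter $\beta_T$, density $f$ and the given law of the starting values. The $c_j=c_j(\beta_T)$ decay geometrically, uniformly for large $T$. Let
$$\Delta^0(a)=T^{-1/2}\sum_{s<t}c_{t-s}\,\psi(a_t)\,a_s.$$
We use local asymptotic normality of the \textsc{arma} likelihood given the starting values (Swensen, 1985; Kreiss, 1987; Drost et al., 1997). It states that, under $P_T$,
\begin{equation}
\ln\frac{dP_{\beta_0}}{dP_T}=-h'\Delta^0(a)-\tfrac12\mathcal I\,h'\Gamma h+o_p(1),\qquad\Delta^0(a)\Rightarrow N(0,\mathcal I\,\Gamma). \label{lan}
\end{equation}

\medskip\noindent\textit{Step 1: the adjustment is negligible.} By \eqref{adj}, $y=s(a+e)$, where $s\to1$ in probability and $e=\Pi_W(\varepsilon/s-a)$. Thus $|e|^2=O_p(M)$.

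By partial fractions, $V_{\beta_T}$ is spanned by $\one$ and the truncations of $N/\theta$ with $\deg N<m$. The latter decay geometrically. So each $v_j$ in Lemma 1 is a constant vector plus a vector of bounded $\ell^1$ norm. On $\Omega$, the coefficients of $e$ in the system $\pi_i^{-1}v_j$ have sum of squares at most $2|e|^2$. Hence $e$ is a constant vector plus a vector of $\ell^1$ norm $O_p(M)$.

The vectors $a+e$ and $a$ have the same projection on $W^\perp$, so the ratio of their sample variances is $1+O_p(M/T)$. It follows that $\|\tilde y-\tilde a\|_1=O_p(M)$. The maps $\tilde x\mapsto u$ and $\tilde x\mapsto w$ are Lipschitz in $\ell^1$ with constant $O(\ln^CT)$, and their coordinates are bounded by $\ln^{1/2}T$. Therefore
$$\max_i|\Delta(\pi_iy)-\Delta(\pi_ia)|=O_p(MT^{-1/2}\ln^CT)=o_p(1).$$

\medskip\noindent\textit{Step 2: the score is estimated consistently.} Let $f_\eta$ be the convolution of $f$ with $N(0,\eta^2)$, and let $\psi_\eta=\operatorname{cl}\{-f_\eta'/(f_\eta+\eta)\}$. Then $\psi_\eta f_\eta^{1/2}\to\psi f^{1/2}$ almost everywhere on $\{f>0\}$. Also $\int\psi_\eta^2f_\eta\le\mathcal I$, because convolution does not increase Fisher information. Hence the convergence holds in $L^2$. By convexity of the squared Hellinger distance, $\int(f_\eta^{1/2}-f^{1/2})^2\le\eta^2\mathcal I/4$. Since $\psi_\eta^2\le1/\eta$, we obtain $\int(\psi_\eta-\psi)^2f\to0$.

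Now compute $u,w$ from $x=a$. The empirical distribution function of $a$ is uniformly within $O_p(T^{-1/2})$ of the true one. The fourth moment gives $\|\tilde a-a\|_1=O_p(T^{1/2})$. So $\hat f-f_\eta$ and $\hat f'-f_\eta'$ are uniformly $O_p(T^{-1/2}\ln^CT)$, and
$$T^{-1}\sum_t\big[\{u_t-\psi(a_t)\}^2+(w_t-a_t)^2\big]=o_p(1).$$
Apply Lemma 2(a) conditionally on the order statistics, to each coordinate of $\Delta$. Centering $\psi(a_t)$ and $a_s$ changes $\Delta^0(a)$ by $o_p(1)$. Hence $\Delta(a)=\Delta^0(a)+o_p(1)$.

\medskip\noindent\textit{Step 3: the permuted statistics.} For $i\ge1$, let $a^{(i)}$ be a fresh sample from $f$, rearranged to have the ranks of $\pi_ia$. These vectors are independent samples from $f$. For $g\in L^2(f)$,
$$T^{-1}\sum_t\big\{g(a_t^{(i)})-g((\pi_ia)_t)\big\}^2=o_p(1).$$
For bounded Lipschitz $g$ this follows from convergence of empirical quantiles. The general case follows by approximation in $L^2(f)$. Lemma 2(a) and Steps 1 and 2 now give $\Delta(\pi_iy)=\Delta^0(a^{(i)})+o_p(1)$, with an error whose law does not depend on $i$.

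So the empirical law of $S_1,\dots,S_{M-1}$ converges in probability to that of $\mathcal I\chi_k^2$. Up to an event of vanishing probability, $\beta_T\in\mathcal C$ is thus the event
$$\Delta^0(a)'(\mathcal I\,\Gamma)^{-1}\Delta^0(a)\le\chi^2_{k,1-\alpha}.$$
The theorem follows from \eqref{lan} and Le Cam's third lemma. \qed

\section*{Appendix C}
\setcounter{section}{3}\setcounter{equation}{0}
\noindent\textit{Proof of Proposition 1.} Let $\varepsilon^*\sim N(0,I)$ be independent of everything else, and put $X=\Pi_V^\perp r+\Pi_V\varepsilon^*$. Then $\tau_\beta(X)=\tau_\beta(r)$ and $y=y(X,\varepsilon,W)$. The law of $X$ is
$$P_1=N(u_0,\Sigma),\qquad\Sigma=I+\Pi_V^\perp(\Lambda\Lambda'-I)\Pi_V^\perp.$$
With $P_0=N(0,I)$, $A=\Sigma^{-1}-I$ and $g=\Sigma^{-1}u_0$, the log-likelihood ratio is
$$\ell(x)=\ln\frac{dP_1}{dP_0}(x)=g'x-\tfrac12x'Ax+\text{constant},\qquad AV=\{0\},\quad g\perp V.$$

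The plan is to show that neither the adjustment nor the normal scores change $\ell$ by much. Suppose that $X^*$ is generated from $X$ by a Markov kernel, and that $(X,X^*)$ is exchangeable when $X\sim P_0$. For every Borel set $E$,
\begin{align}
P_1(X^*\in E)-P_1(X\in E)&=E_0\big[\{e^{\ell(X)}-e^{\ell(X^*)}\}1(X^*\in E)\big]\nonumber\\
&\le E_1\big[\min\{1,|\ell(X^*)-\ell(X)|\}\,1(X^*\in E)\big]. \label{rev}
\end{align}

\medskip\noindent\textit{Step 1: deterministic bounds.} By \eqref{near}, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $4K^2$, and $\|\Sigma-I\|_F\le3K^2$. Since $\Lambda$ has unit diagonal, $\tr(\Lambda\Lambda'-I)=\|\Lambda-I\|_F^2$. Hence $|\tr(\Sigma-I)|\le CK^2$. Using $A=-(\Sigma-I)+\Sigma^{-1}(\Sigma-I)^2$, we get
\begin{equation}
\|A\|_F+|\tr A|+|g|+\mathrm{KL}(P_1\|P_0)\le CK^6, \label{size}
\end{equation}
where KL is the Kullback--Leibler divergence.

Every row and column of $\Lambda-I$ has squared norm at most $T^{-1}\|[\lambda-1]_{2T}\|_F^2$. By Lemma 3(b), this is at most $CK^2/T$. Let $e_t$ be the $t$th coordinate vector. The elements of $V$, and also $u_0$, are truncations of elements of $\mathcal R$; see \eqref{U} below. Lemma 3(a) therefore gives $|\Pi_Ve_t|\le Ct^{-1/2}$ and $|e_t'u_0|\le CK^2t^{-1/2}$. Since $A=-\Sigma^{-1}(\Sigma-I)$ and $g=u_0+Au_0$,
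\begin{equation}
|Ae_t|+|g_t|\le CK^6T^{-1/4}\qquad(t>T^{1/2}). \label{flat}
\end{equation}

Write $Y\prec b$ if, when $X\sim P_1$, we have $|Y|\le CK^jb$ outside an event of probability $C/K$. Here $j$ is an absolute constant that does not depend on $\kappa$. We use finitely many such relations. So we can fix an absolute $\kappa>0$ so small that $K^7\le T^{1/8}$ and $K^{j+1}\le T^{1/16}$ for every $j$ that occurs.

\medskip\noindent\textit{Step 2: the adjustment.} Given $W$, and under $P_0$, the vectors $X$ and $y$ are conditionally independent and identically distributed given the direction of $\Pi_W^\perp X$. So \eqref{rev} applies conditionally on the permutations.

Write $y=sX+e$, where $s=|\Pi_W^\perp\varepsilon|/|\Pi_W^\perp X|$ and $e=\Pi_W(\varepsilon-sX)$. Chebyshev's inequality and Step 1 give
$$s-1\prec T^{-1/2},\qquad|e|\prec M^{1/2},\qquad g'X\prec1,\qquad X'AX\prec1.$$
The vectors $g$ and $AX$ and the columns of $A$ are orthogonal to $V$ and independent of $W$. By Lemma 1,
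$$|\Pi_Wg|+|\Pi_WAX|+\|\Pi_WA\|_F\prec(M/T)^{1/2}.$$
Consequently
$$\ell(y)-\ell(X)=(s-1)g'X+g'e-\tfrac12(s^2-1)X'AX-s\,e'AX-\tfrac12e'Ae\prec T^{-1/4}.$$
By \eqref{rev}, the laws of $(y,\pi_1,\dots,\pi_{M-1})$ and $(X,\pi_1,\dots,\pi_{M-1})$ are within $C/K$ in total variation. At this cost we replace $y$ by $X$, which is independent of the permutations.

\medskip\noindent\textit{Step 3: the normal scores.} Let $\xi=\xi(X)$ and $b=\xi-X$. Under $P_0$, ranks and order statistics are independent, so $(X,\xi)$ is exchangeable. Write $b=b^e+b^c$, where $b^e$ is supported on the coordinates with extreme ranks and $b^c$ on the others.

First we show that $|b|\prec1$. The $i$th standard normal order statistic has variance at most $C/\min(i,T+1-i)$. Indeed, it is a fixed Lipschitz function of the $i$th logistic order statistic, whose variance is $\sum_{j\ge i}j^{-2}+\sum_{j\ge T+1-i}j^{-2}$. Two independent sorted normal samples thus have expected squared distance at most $C\ln T$. Also $X=u_0+\Sigma^{1/2}G$ with $G\sim N(0,I)$, and $|X-G|\prec1$. Since sorting is a contraction, $|b|\prec1$.

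Next we transfer bounds from $P_0$ to $P_1$ by the entropy inequality
\begin{equation}
P_1(E)\le\{\mathrm{KL}(P_1\|P_0)+\ln2\}\big/\ln\{1/P_0(E)\}. \label{ent}
\end{equation}
Moving a normal quantile by $x\le1$ changes its smaller tail probability by a relative amount at least $cx$. The binomial Chernoff bound therefore gives
$$P_0(\|b^c\|_\infty>T^{-1/16})\le CT\exp(-cT^{1/8}).$$
By \eqref{size} and \eqref{ent}, $\|b^c\|_\infty\prec T^{-1/16}$. Under $P_0$, given both vectors of order statistics, $(X,b^c)$ is a uniform simultaneous permutation of two fixed vectors. Apply Lemma 2(b) with $z=K^7$, and then \eqref{ent}. Since $\|X\|_\infty\prec1$,
$$|g'b^c|+|(b^c)'AX|+|(b^c)'Ab^c|\prec T^{-1/16}.$$

The vector $b^e$ has at most $2T^{1/4}$ nonzero entries, so $\|b^e\|_1\prec T^{1/8}$. If $\xi\notin\mathcal O$, it is supported on $t>T^{1/2}$. By \eqref{flat} and the normal tail bound, $\max_{t>T^{1/2}}|(AX)_t|\prec T^{-1/4}$. Hence, on $\{\xi\notin\mathcal O\}$,
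$$|g'b^e|+|(b^e)'AX|+|(b^e)'A(b+b^c)|\prec T^{-1/8}.$$
Now $\ell(\xi)-\ell(X)=g'b-b'AX-b'Ab/2$. The last two displays give
$$\{\ell(\xi)-\ell(X)\}\,1(\xi\notin\mathcal O)\prec T^{-1/16}.$$
Apply \eqref{rev} to $E=\{x\notin\mathcal O:\tau_\beta(x)<z\}$ and integrate over $z\in(0,1)$. This yields
\begin{equation}
P(S_0=0)\le1-E\tau_\beta(X)+C/K=P(\beta\in\mathcal C^N)+C/K. \label{s0}
\end{equation}

\medskip\noindent\textit{Step 4: the Monte Carlo error.} For $i\ge1$, the rank vectors of $\pi_iX$ are independent, uniform and independent of $X$. Their normal score vectors are therefore independent $N(0,I)$. So $S_1,\dots,S_{M-1}$ are independent Bernoulli variables, independent of $S_0$, with mean at most $\alpha+2T^{-1/4}$.

If $S_0=1$, then $\hat p(\beta)=\omega Y$ with $Y=(1+\sum_{i\ge1}S_i)/M$. Hence
$$P\{\hat p(\beta)>\alpha-\delta,\ S_0=1\}\le\frac{E(Y-\alpha+\delta)_+}{\alpha-\delta}\le C(\delta+M^{-1/2}+T^{-1/4}).$$
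Together with \eqref{s0}, this proves the proposition. \qed

\section*{Appendix D}
\setcounter{section}{4}\setcounter{equation}{0}
\noindent\textit{Proof of Proposition 2.} We first show that a filter far from the identity produces a detectable departure from exchangeability, even after a subspace of bounded dimension is discarded.

\begin{lemma}
There are $C_0,L_0,c_0>0$, depending only on $d$, with the following property. Let $\lambda,1/\lambda\in\mathcal R$ with $\lambda(0)=1$, let $L\ge L_0$, and suppose that
$$\max\big(\|[\lambda-1]_L\|_F,\ \|[1/\lambda-1]_L\|_F\big)>C_0.$$
Let $U\subset\R^L$ contain $\one$ and have dimension at most $d+1$. Then there are a permutation $\pi$ and a quadratic form $F$, invariant under translation by $U+\pi U$, such that for $x\sim N(0,[\lambda]_L[\lambda]_L')$,
$$\sup_z\big|P\{F(x)\le z\}-P\{F(\pi x)\le z\}\big|\ge c_0.$$
\end{lemma}

\begin{proof}
Let $H=[\lambda]_L[\lambda]_L'$ have eigenvalues $\gamma_1,\dots,\gamma_L$. Write $\Pi_U^\perp H\Pi_U^\perp=s\Pi_U^\perp+A$ with $s>0$ and $\tr A=0$. We claim that $\|A\|_F>s/2$ if $C_0$ is large.

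Suppose not. By interlacing, the $(d+2)$th largest $\gamma_i$ is at most $3s/2$, and the $(d+2)$th smallest is at least $s/2$. Lemma 3(c), applied to $\lambda$ and to $1/\lambda$, shows that all $\gamma_i$ lie in $[s/C,Cs]$. The matrix $H-sI-A$ has rank at most $2d+2$ and norm at most $Cs$. Hence $\|H-sI\|_F\le Cs$, and so $\sum_i\ln^2(\gamma_i/s)\le C$. Since $\det H=1$, the numbers $\ln\gamma_i$ have mean zero, and thus $\sum_i\ln^2\gamma_i\le C$. It follows that
$$\|[\lambda-1]_L\|_F^2=\tr H-L=\sum_i(\gamma_i-1-\ln\gamma_i)\le C.$$
The same argument with $1/\gamma_i$ bounds $\|[1/\lambda-1]_L\|_F$. This proves the claim.

Now let $\pi$ be uniform. Since $A\one=0$ and $\tr A=0$, we have $E\pi A\pi'=0$. So $\|A-\pi A\pi'\|_F^2$ has mean $2\|A\|_F^2$ and is at most $4\|A\|_F^2$. It is therefore at least $\|A\|_F^2$ with probability at least $1/3$.

Let $\Pi$ project on $(U+\pi U)^\perp$. By Lemma 1 with $M=2$, both $\|(I-\Pi)A\|_F$ and $\|(I-\Pi)\pi A\pi'\|_F$ are at most $\|A\|_F/8$, except with probability $C/L$. For large $L$, some $\pi$ thus satisfies
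$$\|\Pi(A-\pi A\pi')\Pi\|_F\ge\|A\|_F/2.$$

On the range of $\Pi$, the vectors $\Pi x$ and $\Pi\pi x$ have nonsingular covariances $H_1=s\Pi+\Pi A\Pi$ and $H_2=s\Pi+\Pi\pi A\pi'\Pi$. The eigenvalues $h_i$ of $H_1^{-1/2}H_2H_1^{-1/2}$ satisfy
$$\Big\{\sum_i(h_i-1)^2\Big\}^{1/2}\ge\frac{\|A\|_F/2}{s+\|A\|_F}\ge\frac16.$$
The Hellinger affinity of the two laws is
$$\prod_i\Big(\frac{2h_i^{1/2}}{1+h_i}\Big)^{1/2}\le\exp\Big[-c\sum_i\min\{1,(h_i-1)^2\}\Big].$$
Their total variation distance is therefore at least some $c_0>0$. It is attained on a level set of the log-likelihood ratio, which is a quadratic form in $\Pi x$ plus a constant. Take this form as $F$.
\end{proof}

Fix $\beta\in\cB$. For $\beta^\circ\in\cB$ define the linear space
\begin{equation}
\mathcal U(\beta^\circ)=\Big\{\frac{N(z)}{(1-z)\theta(z)\phi^\circ(z)}:\deg N\le d\Big\}\subset\mathcal R. \label{U}
\end{equation}
It has dimension $d+1$, contains $\lambda$ and $1/(1-z)$, and is closed under the shift $f\mapsto\{f-f(0)\}/z$. Its truncations include every element of $V$. Solving \eqref{model} shows that $u$ in \eqref{alt} is the truncation of $\phi N/\{(1-z)\theta\phi^\circ\}$ for some $N$ with $\deg N\le m$. So the truncations also include $u$ and $u_0$.

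The screening test rejects if either of the following two tests does. Both are invariant to scale and to translation by $V$.

\medskip\noindent\textit{Test 1: a large deterministic term.} Let $\mathcal W$ be the set of unit vectors orthogonal to $V$ that are truncations of elements of $\mathcal R$. Reject if
$$\sup_{w\in\mathcal W}|w'r|>KT^{-1/2}|\Pi_V^\perp r|.$$

Suppose that $\beta$ is true, and condition on the unordered values of $a$. If they are all equal, the test does not reject. Otherwise we may replace $r$ by a uniformly permuted vector $x$ with $x'\one=0$ and $|x|^2=T$. Since $E|\Pi_Vx|^2\le C$, rejection requires $\sup_w|w'x|>K/2$, except with probability $C/T$.

For $w\in\mathcal W$, the coefficients of $N$ and $D$ are bounded. By \eqref{crude}, $w$ depends on them with Lipschitz constant $T^C$. So $\mathcal W$ has a $T^{-1}$-net of size $T^C$, and it suffices to bound the probability that $|w'x|>K/4$ somewhere on this net.

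Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$, and put $x_t^*=x_t-E(x_t\mid\mathcal F_{t-1})$. The martingale decomposition of $w'x$ is
$$w'x=\sum_{t<T}(w_t-\bar w_{>t})\,x_t^*,\qquad\bar w_{>t}=(T-t)^{-1}\sum_{s>t}w_s.$$
By Lemma 3(a), the coefficients are at most $Ct^{-1/2}$ in absolute value. For every $w\in\mathcal W$, the sum of the quadratic variation and the predictable quadratic variation is thus at most
$$Y=C\sum_tt^{-1}\{x_t^{*2}+E(x_t^{*2}\mid\mathcal F_{t-1})\},\qquad EY\le C\ln T.$$
Bercu and Touati (2008, Theorem 2.1) showed that, for a square integrable martingale, the probability that its absolute value is at least $z$ while this sum is at most $v$ is at most $2\exp\{-z^2/(2v)\}$. Taking $z=K/4$ and $v=K$, the level of Test 1 is at most
$$C/T+CK^{-1}\ln T+2T^Ce^{-K/32}\le CK^{-1/2}.$$

For the power, take $w=u_0/|u_0|\in\mathcal W$. Then
$$w'r=|u_0|+w'\Lambda a,\qquad|\Pi_V^\perp r|\le|u_0|+|\Lambda a|.$$
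Test 1 rejects with probability at least $1-C/K$ in each of two cases.
\begin{enumerate}[(i)]
\item Suppose that $\|\Lambda-I\|_F\le K$ and $|u_0|>K^2$. With the stated probability, $|w'\Lambda a|\le|u_0|/2$ and $|\Lambda a|\le3T^{1/2}$. Then $T^{1/2}|w'r|/|\Pi_V^\perp r|\ge\min(T^{1/2},|u_0|)/8>K$.
\item Suppose that $|u_0|>T^{d+1}$. By \eqref{crude}, $|\Lambda a|\le|u_0|/2$ with the stated probability. The same ratio is then at least $T^{1/2}/3>K$.
\end{enumerate}

\medskip\noindent\textit{Test 2: a distant filter.} Let $\mathcal D$ be the set of $\beta^\circ\in\cB$ for which one of the first two inequalities in \eqref{near} fails. It remains to detect alternatives with $\beta^\circ\in\mathcal D$ and $|u_0|\le T^{d+1}$.

Put $L=\lfloor T^{1-\kappa/(2d+2)}\rfloor$ and $n=\lfloor T/L\rfloor$. Let $r^{(1)},\dots,r^{(n)}$ be consecutive blocks of $r$ of length $L$, and define the blocks $a^{(i)}$ of $a$ likewise. Fix $\beta^\circ\in\mathcal D$. By Lemma 3(b), the maximum in Lemma 4 is at least $cT^{\kappa/2}$, which exceeds $C_0$ for large $T$. Apply that lemma with $U$ equal to the truncations of $\mathcal U(\beta^\circ)$ to length $L$, and obtain $\pi$ and $F$. The test attached to $\beta^\circ$ rejects if the empirical distribution functions of
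$$F(r^{(1)}),\dots,F(r^{(n)})\qquad\text{and}\qquad F(\pi r^{(1)}),\dots,F(\pi r^{(n)})$$
differ by more than $c_0/2$ at some point.

If $\beta$ is true, then $r^{(i)}\in a^{(i)}+U$ by shift invariance of \eqref{U}. So $r^{(i)}$ may be replaced by $a^{(i)}$ in both lists. Given the unordered values within each block, the $a^{(i)}$ are independent and each is exchangeable. The two empirical distribution functions then have the same conditional mean. Apply Hoeffding's inequality at a bounded number of quantiles of this mean and at their left limits. It shows that the test rejects with probability at most $Ce^{-cn}$.

If $\beta^\circ$ is true, shift invariance gives $r^{(i)}\in[\lambda]_La^{(i)}+U$. This holds whenever $u$ is a truncation of an element of $\mathcal U(\beta^\circ)$. By Lemma 4 and Hoeffding's inequality, the test then rejects with probability at least $1-Ce^{-cn}$.

Take a $T^{-C_2}$-net of $\mathcal D$, contained in $\mathcal D$, with at most $CT^{kC_2}$ points. Test 2 rejects if any test attached to a point of the net does. Since $n$ grows as a power of $T$, its level is at most $CT^{kC_2}e^{-cn}\le C/K$.

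Finally, let $\beta^\circ\in\mathcal D$ and $|u_0|\le T^{d+1}$. By invariance we may replace $u$ by $u_0$. The numerator of $u_0$ in \eqref{U} has coefficients at most $CT^{d+1}$ in absolute value. Keep this numerator and move $\beta^\circ$ to the nearest point of the net, obtaining $\Lambda_1$ and $u_1$. By \eqref{crude},
$$\|\Lambda^{-1}\Lambda_1-I\|_F+|\Lambda^{-1}(u_1-u_0)|\le T^{C-C_2},$$
where $C$ does not depend on $C_2$. For large $C_2$, Pinsker's inequality shows that the laws of $\Lambda a+u_0$ and $\Lambda_1a+u_1$ are within $1/T$ in total variation. So Test 2 rejects with probability at least $1-C/K$. Together with cases (i) and (ii), this covers every far alternative. \qed

\end{document}
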